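# How badly do interpolating polynomials overfit when the points repel?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A polynomial through $n$ noisy data points can amplify the noise enormously. Segert [Seg24] traces this to the Vandermonde determinant $\det V=\prod_{j<k}(x_k-x_j)$. He bounds the integrated variance of the fit below by $(\det H_n)^{1/n}|\det V|^{-2/n}$, where $H_n$ is the Hilbert matrix. He deduces exponential growth for evenly spaced points, and for independent samples from any sufficiently regular distribution other than the arcsine.

If a small determinant is to blame, it is natural to reward a large one. Suppose we reweight the law of the independent sample by $|\det V|^\beta$, so that the points repel. How much does a typical such sample overfit?

We answer this for every fixed $\beta>0$, starting from the arcsine distribution or from any distribution with a positive $C^3$ density relative to it. **With probability tending to one, the integrated variance, the largest pointwise variance and the Lebesgue constant each equal $n^{\gamma+o(1)}$, with the following exponents.**

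| Quantity | Range of $\beta$ | Exponent $\gamma$ |
|---|---|---|
| Integrated variance | $\beta\le2$ | $4\sqrt{2/\beta}-3$ |
| | $2\le\beta\le4$ | $4/\beta-1$ |
| | $\beta\ge4$ | $0$ |
| Largest pointwise variance | $\beta\le2$ | $4\sqrt{2/\beta}-2$ |
| | $2\le\beta\le3+\sqrt5$ | $2\sqrt{2/\beta}+2/\beta-1$ |
| | $\beta\ge3+\sqrt5$ | $2/(\beta-2)$ |
| Lebesgue constant | $\beta\le1/2$ | $2\sqrt{2/\beta}-1$ |
| | $\beta\ge1/2$ | $\sqrt{2/\beta}+1/(2\beta)$ |

For example, the case $\beta=2$ is known as volume sampling, and **its Lebesgue constant is $n^{5/4+o(1)}$**. The whole table follows from one formula, Theorem 2.1.

These exponents appear to be new. The closest earlier results on interpolation give expectations or upper bounds. At $\beta=2$, the volume sampling identity [DW17] gives an expected integrated variance of order $n$. For general $\beta$, an identity for the $\beta$-th moment of the Lagrange polynomials [CMMO15] leads to polynomial upper bounds, such as $n^{3/2}$ for the Lebesgue constant at $\beta=2$. For Gaussian ensembles with $\beta\gtrsim\log n$, the weighted Lagrange polynomials are bounded [AMR22]. A related completeness problem for infinite configurations is studied in [Buf19, BSZ26].

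The proof compares the polynomial vanishing at the points with the exponential of a Gaussian field. The large values of such random polynomials, and their "freezing", are well studied [FK14, ABB17, CMN18, Lam21]. Interpolation also involves the small values of the derivative at the roots, and the interaction of large and small values at every distance.

## 2 Analysis of repelling arcsine points

We observe $f(x_j)+\epsilon_j$ at points $x_1,\dots,x_n\in[0,1]$, with independent standard normal noise. The Lagrange interpolant is
$$\hat f(x)=\sum_j\big(f(x_j)+\epsilon_j\big)\ell_j(x),\qquad \ell_j(x)=\prod_{k\ne j}\frac{x-x_k}{x_j-x_k}.$$
Put $\Lambda_q(x)=\big(\sum_j|\ell_j(x)|^q\big)^{1/q}$, so that $\mathrm{Var}_\epsilon\hat f(x)=\Lambda_2(x)^2$. With norms taken in $L^p([0,1],dx)$, the three quantities in the table are $\|\Lambda_2\|_2^2$, $\|\Lambda_2\|_\infty^2$ and $\|\Lambda_1\|_\infty$.

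**Definition 2.0.1.** *A **$\beta$-repelling sample** from a distribution $\mu$ has law proportional to $|\det V|^\beta\,d\mu(x_1)\cdots d\mu(x_n)$.*

**Theorem 2.1.** *Fix $\beta>0$, $1\le q\le2$ and $q\le p\le\infty$. Set*
$$b=\sqrt{2\beta},\qquad r=\min(q,b),\qquad \kappa=2\beta-\frac{2\beta}r-r,\qquad \lambda=\min\big(p,\max(b,\kappa)\big).$$
*For a $\beta$-repelling sample from the arcsine distribution,*
$$\frac{\log\|\Lambda_q\|_p}{\log n}\longrightarrow\Gamma:=\frac1\lambda-\frac1p+\frac{(\lambda-\kappa)_+}{2\beta}\qquad\text{in probability.}$$

Section 3 reduces the theorem to a question about a nearly Gaussian field. Sections 4 and 5 prove the upper and lower bounds.

Let $g(s)=1/s+s/(2\beta)$, so that $\kappa=2\beta(1-g(r))$. We have $\kappa<\beta\le2\beta/r$, as well as $b\le2\beta/r$ and $b\le\beta+\frac12$. Since $g$ is convex and $g(r)=g(2\beta/r)$, it follows that
$$r\le\lambda\le2\beta/r,\qquad g(\lambda)\le g(r),\qquad \lambda<\beta+1.\tag{1}$$

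We identify $x=(1+\cos\theta)/2$ with its angle $\theta\in[0,\pi]$. The angles of the sample have density proportional to $\prod_{j<k}|\cos\theta_j-\cos\theta_k|^\beta$. Throughout, $n$ is large and $L=\log n$. Constants $c,C$ may depend on fixed parameters, but not on $n$. To *tilt* a law by a positive function means to multiply by that function and normalize.

## 3 Reduction to a nearly Gaussian field

Define the counting error and its maximum by
$$\Delta_n(\theta)=\#\{j:\theta_j\le\theta\}-n\theta/\pi,\qquad D=\sup_\theta|\Delta_n(\theta)|.$$
We control them with Prüfer phases, as in [Kil08].

**Lemma 3.1.** *The samples of all sizes can be coupled so that, for $1\le M<n$, $S=1+\log(n/M)$ and $t\ge CS$,*
$$\mathbb P\big(|\Delta_n(\theta)-\Delta_M(\theta)|>t\big)\le2e^{-ct^2/S}\quad\text{for every }\theta.$$
*Moreover, $\mathbb P(D>t)\le e^{-ct^2/L}$ for $t\ge CL$.*

*Proof.* We use the Killip–Nenciu model [KN04, Theorem 2 and (2.9)]. Let $\gamma_1,\gamma_2,\dots$ be independent, with densities on $(-1,1)$ proportional to
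$$(1-\gamma^2)^{(m-1)\beta/4-1/2}\quad(m\text{ odd}),\qquad(1-\gamma)^{(m-2)\beta/4}(1+\gamma)^{m\beta/4-1}\quad(m\text{ even}).$$
Put $\gamma_0=-1$, $\Phi_0=1$, and $\Phi_{k+1}(z)=z\Phi_k(z)-\gamma_{2n-1-k}\,z^k\Phi_k(1/z)$. Then the zeros of $\Phi_{2n}$ are $e^{\pm i\theta_j}$, where the $\theta_j$ have our law. Using one sequence $(\gamma_m)$ for all $n$ gives the coupling.

Let $O$ be rotation by $\theta/2$, and let $A_m=\mathrm{diag}(1-\gamma_m,1+\gamma_m)$. Regarding $e^{-ik\theta/2}\Phi_k(e^{i\theta})$ as a vector in $\mathbb R^2$, we get
$$e^{-in\theta}\Phi_{2n}(e^{i\theta})=2e_1^TOA_1OA_2\cdots A_{2n-1}Oe_1.$$
Transposing and conjugating by $\mathrm{diag}(1,-1)$ reverses the order of the $A_m$. Hence this expression vanishes exactly when $\Psi_{2n-1}(\theta)\in\pi+2\pi\mathbb Z$, where
$$\Psi_0=\theta,\qquad\Psi_m=\Psi_{m-1}+\theta+\zeta_m,\qquad\zeta_m=2\arg(1-\gamma_me^{-i\Psi_{m-1}}).$$
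Each $\Psi_m$ increases with $\theta$ and vanishes at $0$. Therefore
$$\Big|\Delta_n(\theta)-\frac1{2\pi}\sum_{m=1}^{2n-1}\zeta_m\Big|\le1.$$

We have $|\zeta_m|\le\pi|\gamma_m|$ and $\zeta_m=2\gamma_m\sin\Psi_{m-1}+O(\gamma_m^2)$. The beta variables satisfy $\mathbb E\gamma_m=O(1/m)$ and $\mathbb Ee^{cm\gamma_m^2}\le2$. Thus
$$\mathbb E[e^{s\zeta_m}\mid\gamma_1,\dots,\gamma_{m-1}]\le e^{C(|s|+s^2)/m},$$
and Chernoff's bound gives the first claim. For the second, take $M=1$, apply a union bound on a grid of mesh $\pi/n$, and use monotonicity of the counting function. □

For $|z|,|w|<1$, define
$$F(z)=\prod_j(1-ze^{i\theta_j})(1-ze^{-i\theta_j}),\qquad X(z)=\log|F(z)|-\tfrac12\log|1-z^2|,$$
$$\mathcal C(z,w)=-\frac1\beta\log\big|(1-z\bar w)(1-zw)\big|.$$
We use two scales, one on each side of the spacing $1/n$. Let $\eta_0=1/(nL^{10})$, and let $\eta_1\in[L^9/n,2L^9/n)$ be of the form $\pi2^{-k}$. The next lemma uses the loop equation method [Joh98]; see [Lam21] for a circular counterpart.

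**Lemma 3.2.** *For fixed $m$, uniformly over bounded real $a_1,\dots,a_m$ and $|z_j|\le e^{-\eta_1}$,*
$$\log\mathbb E\exp\sum_ja_jX(z_j)=\frac12\sum_{j,k}a_ja_k\,\mathcal C(z_j,z_k)+o(1).$$

*Proof.* Let $K=\lfloor n/L^7\rfloor$, and consider
$$h(\theta)=\sum_{k=1}^K\frac{c_k}k\cos k\theta,\qquad\xi(\theta)=\sum_{k=1}^K\frac{c_k}k\sin k\theta,\qquad\|h'\|_1+\|\xi'\|_1\le CL.$$
Norms in this proof refer to $d\theta$. With $U=\sum_jh(\theta_j)$, we claim that
$$\log\mathbb Ee^U=\frac1{4\beta}\sum_k\frac{c_k^2}k+\frac12\sum_{k\text{ even}}\frac{c_k}k+O(1/L).\tag{2}$$

Let $\mathbb E_\tau$ denote expectation tilted by $e^{\tau U}$, for $0\le\tau\le1$. Integration by parts gives $|U|\le CLD$. By Jensen's inequality and Lemma 3.1, $\mathbb Ee^{\tau U}\ge e^{-CL^2}$. Splitting at $D=C'L^2$ with $C'$ large, and using that lemma again, gives $\mathbb E_\tau D^2\le CL^4$.

Define
$$\Xi_0(\theta,\phi)=\tfrac12\big(\xi(\theta)-\xi(\phi)\big)\cot\tfrac{\theta-\phi}2,\qquad\Xi(\theta,\phi)=\Xi_0(\theta,\phi)+\Xi_0(\theta,-\phi).$$
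The density is absolutely continuous in each angle, and $\xi(0)=\xi(\pi)=0$. Integrating by parts in each angle yields
$$\mathbb E_\tau\Big[\sum_j\Big(\xi'(\theta_j)+\tau(\xi h')(\theta_j)-\frac\beta2\Xi(\theta_j,\theta_j)\Big)+\frac\beta2\sum_{j,k}\Xi(\theta_j,\theta_k)\Big]=0.\tag{3}$$
For $\xi=\sin k\theta$, the kernel is
$$\Xi=\cos k\theta+\cos k\phi+2\sum_{l=1}^{k-1}\cos l\theta\,\cos(k-l)\phi.$$

The functions $\xi'$, $\xi h'$ and $\Xi(\theta,\theta)=\xi'+\xi\cot\theta$ therefore have averages $0$, $-\frac12\sum c_k^2/k$ and $\sum_{k\text{ even}}c_k/k$. They are trigonometric polynomials of degree at most $2K$. Their $L^1$ norms are $O(L^2)$, because $|\xi(\theta)|\le CL\min(1,K|\sin\theta|)$. Bernstein's inequality in $L^1$ shows that each single sum in (3) equals $n$ times its average, up to $O(KL^2D)$.

The double sum equals $2nU+\iint\Xi\,d\Delta_n\,d\Delta_n$. At $\phi=\theta-t$ with $|t|\le\pi$,
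$$\partial_\theta\Xi_0=\frac{\xi'(\theta)\sin t-\xi(\theta)+\xi(\theta-t)}{4\sin^2(t/2)}.$$
For fixed $t$, this has $L^1$ norm at most $C\|\xi'\|_1\min(K,1/|t|)$. Hence $\iint|\partial_\theta\Xi_0|\le CL^2$. Bernstein's inequality in $\phi$ then gives
$$\Big|\iint\Xi\,d\Delta_n\,d\Delta_n\Big|\le D^2\iint|\partial_\theta\partial_\phi\Xi|\le CKL^2D^2.$$
Thus (3) becomes
$$\mathbb E_\tau U=\frac\tau{2\beta}\sum_k\frac{c_k^2}k+\frac12\sum_{k\text{ even}}\frac{c_k}k+O(KL^6/n).$$
Integrating over $\tau$ proves (2).

Finally, $\sum_ja_j\log|F(z_j)|$ corresponds to $c_k=-2\sum_ja_j\operatorname{Re}z_j^k$. Truncation at $K$ causes errors $O(n^Ce^{-cL^2})$. The norm condition holds because $\int|1-z_je^{i\theta}|^{-1}d\theta\le CL$. Summing the series in (2) proves the lemma. □

From now on, *variance* and *covariance* of linear combinations of values of $X$ mean the quantities computed from $\mathcal C$. Let $U,U'$ be combinations as in Lemma 3.2. The lemma and Chernoff's bound show that, for fixed $\delta>0$ and under the law tilted by $e^U$,
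$$|U'-\mathcal C(U,U')|\le\delta L\quad\text{except with probability }O(n^{-c(\delta)}).\tag{4}$$

The field at scale $\eta_1$ does not detect near-collisions of points, so we treat them separately. Divide $[0,\pi]$ into *cells* of length $\eta_1$. For a cell $I$, set
$$\chi(t)=\begin{cases}4\eta_0/|t|,&|t|\le\eta_0,\\1+3\eta_0^2/t^2,&|t|>\eta_0,\end{cases}\qquad\rho_I=\max_{j:\,\theta_j\in I}\ \prod_{k\ne j}\chi(\theta_j-\theta_k).$$
When $D\le L^2$, every cell contains $\asymp L^9$ points, and every interval of length $1/n$ contains at most $3L^2$.

**Lemma 3.3.** *(a) If $J'\subset[0,\pi]$ is an interval of length at most $1/(nL^3)$, then for all $m\ge1$,*
$$\mathbb P(D\le L^2,\ J'\text{ contains at least }m\text{ points})\le(CnL^9|J'|)^m.$$
*(b) Fix $0<s<\beta+1$. If $W>0$ is a function of the angles with $|\partial_j\log W|\le n$ for every $j$, then*
$$\mathbb E[W\rho_I^s;\,D\le L^2]\le L^C\,\mathbb EW.$$

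*Proof.* Work under the law tilted by $W$, taking $W=1$ for (a). Let $J\subset[0,\pi]$ be an interval of length $1/(nL^3)$. Condition on the set $S$ of indices of the points in $J$, and on all other angles. We need only consider data compatible with $D\le L^2$, so $|S|\le3L^2$. Let $\Pi$ be the conditional density on $J^S$.

As a function of one angle $\theta_k$, it is $|P(\cos\theta_k)|^\beta$ times a positive factor. Here the roots of $P$ correspond to the other points within $1/n$ of $J$, so $\deg P\le9L^2$. The positive factor has logarithmic derivative at most
$$n+2\beta\sum_{j:\,\mathrm{dist}(\theta_j,J)>1/n}|\theta_k-\theta_j|^{-1}\le CnL^3$$
in absolute value, so it varies by a bounded factor on $J$.

The maximum of $\sin\theta$ on $J$ is at most twice its average. Markov's polynomial inequality therefore gives
$$\Big|\frac d{d\theta}P(\cos\theta)\Big|\le CnL^7\max_J|P(\cos\theta)|.$$
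In particular, $|P(\cos\theta)|$ is at least half its maximum on an interval of length $c/(nL^7)$. Also $P(\cos\theta_j)=0$ for $j\in S\setminus\{k\}$. We obtain the two bounds
$$\Pi\le CnL^7\int_J\Pi\,d\theta_k,\qquad\Pi\le w(\theta_k-\theta_j)\int_J\Pi\,d\theta_k,\tag{5}$$
where $w(t)=CnL^7\min(1,|t|/\eta_0)^\beta$.

Iterating the first bound shows that any $m$ of the angles in $J$ have joint density at most $(CnL^7)^m$. Taking $J\supset J'$ and summing over the choices of indices proves (a).

For (b), condition also on $\theta_j$, where $j\in S$. Iterating the second bound shows that the angles indexed by $T\subset S\setminus\{j\}$ have joint density at most $\prod_{k\in T}w(\theta_k-\theta_j)$. Since $s<\beta+1$, we have $\int(\chi^s-1)w\le CnL^7\eta_0=CL^{-3}$. Expanding the product gives the conditional estimate
$$\mathbb E\prod_{k\in S\setminus\{j\}}\chi(\theta_j-\theta_k)^s\le(1+CL^{-3})^{3L^2}\le C.$$
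Cover $I$ by $O(L^{12})$ intervals of length $1/(3nL^3)$. For each, choose $J$ containing its $1/(3nL^3)$-neighborhood in $[0,\pi]$. For a point in the small interval, the points outside $J$ contribute a bounded factor to $\prod\chi$. Summing over the intervals and over $j\in S$ proves (b). □

The factor $1-zw$ in $\mathcal C$ doubles the variance near the endpoints. We remove this effect by a correction that is typically negligible.

Let $B$ be a dyadic subinterval of $[0,\pi]$ with $|B|\ge\eta_1$ and center $c_B$. Let $B^\sharp$ be the smallest dyadic interval containing both $B$ and an endpoint of $[0,\pi]$. Put
$$z_B=e^{-|B|+ic_B},\qquad z_B^\sharp=\pm e^{-|B^\sharp|},\qquad X_B=X(z_B)-\alpha X(z_B^\sharp),$$
where $\alpha=1-2^{-1/2}$ and the sign is $+$ exactly when $0\in B^\sharp$.

For $w$ in the closed upper half disk, $|1-z_B^\sharp w|\asymp|1-z_Bw|$. Since $1-4\alpha+2\alpha^2=0$, the endpoint terms cancel, leaving
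$$\mathcal C(X_B,X_{B'})=\frac1\beta\log\frac1{\operatorname{diam}(B\cup B')}+O(1).\tag{6}$$
Write $\#B=|B|/\eta_1$. For cells, write $d(I,I')=\operatorname{diam}(I\cup I')/\eta_1\ge1$.

**Lemma 3.4.** *There is an event $G\subset\{D\le L^2\}$ with $\mathbb P(G)\to1$ on which the following hold, uniformly over cells $I,I'$, angles $\theta\in I$ and points $\theta_j\in I'$.*

*(a) $X(e^{-\eta+i\theta})=X_I+o(L)$ for $\eta_0\le\eta\le\eta_1$.*

*(b) $|\ell_j(\theta)|\le n^{o(1)}\rho_{I'}\,e^{X_I-X_{I'}}/d(I,I')$.*

*(c) If $I,I'\subset[\frac12,\frac52]$, then $|\ell_j|\ge n^{-o(1)}e^{X_I-X_{I'}}/d(I,I')$ on a subset of $I$ that has measure at least $|I|/2$ and does not depend on $j$.*

*Proof.* Let $G$ be the event that $D\le L^2$ and:

- all points lie in $[\eta_0,\pi-\eta_0]$;
- $|X(z_B^\sharp)|\le L^{2/3}$ for every $B$;
- $\Delta_n$ oscillates by at most $CL^{4/5}$ on every interval of length $L^2\eta_1$.

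Lemmas 3.1 and 3.3(a) handle the bound on $D$ and the first condition. There are only $O(L)$ distinct points $z_B^\sharp$, so Lemma 3.2 with coefficients $\pm L^{-1/2}$ handles the second.

For the third, let $M=\lfloor ne^{-L^{1/4}}\rfloor$. Apply Lemmas 3.1 and 3.3(a) to the sample of size $M$. Outside one event of probability $o(1)$, a given interval of length $3L^2\eta_1$ contains more than $L^{4/5}$ of its points with probability at most $e^{-cL^{21/20}}$. At a given angle, $|\Delta_n-\Delta_M|>L^{4/5}$ has probability at most $2e^{-cL^{27/20}}$. Union bounds on a grid of mesh $\pi/n$, and monotonicity between grid points, give the third condition.

Now work on $G$. Extend $\Delta_n$ to be odd and $2\pi$-periodic. Then $\log F(z)=\int_{-\pi}^\pi\log(1-ze^{-i\phi})\,d\Delta_n(\phi)$. For $\eta\le\eta_1$, integration by parts gives
$$\Big|\frac{F'}F(e^{-\eta+i\theta})\Big|\le C\int_{-\pi}^\pi\frac{|\Delta_n(\theta+t)-\Delta_n(\theta)|}{\eta^2+t^2}\,dt\le\frac{CL^{4/5}}\eta.$$
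Move from $e^{-\eta+i\theta}$ radially to modulus $e^{-\eta_1}$, and then along an arc to $z_I$. Along this path, $\log|F|$ changes by $O(L^{4/5}\log L)$ and $\log|1-z^2|$ changes by $O(\log L)$. Together with the second condition, this proves (a).

Let $F_j$ be $F$ without its $j$-th pair of factors, so that $|\ell_j(\theta)|=|F_j(e^{i\theta})/F_j(e^{i\theta_j})|$. The distance from $\theta+\theta_k$ to $2\pi\mathbb Z$ is at least $\max(\eta_0,|\theta-\theta_k|)$. The identity $|1-\varrho e^{it}|^2=(1-\varrho)^2+\varrho|1-e^{it}|^2$ therefore gives
$$\frac12\le\frac{|F_j(e^{-\eta_0+i\theta})|}{|F_j(e^{i\theta})|}\le\prod_{k\ne j}\chi(\theta-\theta_k).\tag{7}$$
For $z=e^{-\eta_0+i\theta}$ and $w=e^{-\eta_0+i\theta_j}$, we also have
$$\frac{|F_j(z)|}{|F_j(w)|}\asymp e^{X(z)-X(w)}\cdot\frac{\eta_0}{|1-z\bar w|}\cdot\frac{|1-z^2|^{1/2}|1-w^2|^{1/2}}{|1-zw|}.$$
The middle factor is $n^{o(1)}/d(I,I')$, and the last is bounded. With (a) and (7), this proves (b).

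In case (c), the last factor is also bounded below. The product in (7) is bounded when $\theta$ is at distance at least $1/(nL)$ from every point. Such $\theta$ fill all but a fraction $O(1/L)$ of $I$, which proves (c). □

## 4 The upper bound

We need moments of a sum of exponentials of the field. The following lemma lets us replace that sum by a maximum. For a dyadic interval $B$, put
$$Z_B=\Big(\sum_{\text{cells }I\subset B}e^{-rX_I}\Big)^{1/r},\qquad M_B=\max_{\text{dyadic }B'\subset B}(\#B')^{g(r)}e^{-X_{B'}}.$$

**Lemma 4.1.** *For every fixed integer $m\ge1$, uniformly in $B$, we have $\mathbb E(Z_B/M_B)^{rm}\le C_mL^m$.*

*Proof.* Expand the power as a sum over cells $I_1,\dots,I_m\subset B$. Let $B_j$ be the largest dyadic interval with
$$I_j\subset B_j\subset B,\qquad\#B_j\le\min_{k<j}d(I_k,I_j).$$
In particular, $B_1=B$. By the definition of $M_B$,
$$e^{-rX_{I_j}}/M_B^r\le e^{-r(X_{I_j}-X_{B_j})}(\#B_j)^{-1-r^2/(2\beta)}.$$
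By (6), the increment $X_{I_j}-X_{B_j}$ has variance $\beta^{-1}\log\#B_j+O(1)$. Distinct increments have covariance $O(1)$. Indeed, if $B'\supset I_k$ with $k<j$, then $\operatorname{diam}(B_j\cup B')\le2\operatorname{diam}(I_j\cup B')$.

Lemma 3.2 now bounds the expectation of the product by $C_m\prod_j(\#B_j)^{-1}$. Moreover,
$$\frac1{\#B_j}\le\frac1{\#B}+\sum_{k<j}\frac2{d(I_k,I_j)}.$$
Summing successively over $I_m,\dots,I_1$ costs a factor $O_m(L)$ each time. □

*Proof (of the upper bound in Theorem 2.1).* Fix a cell $I$, and set
$$a_{I'}=\Big(\frac{e^{X_I-X_{I'}}}{d(I,I')}\Big)^r,\qquad A=\sum_{I'}a_{I'},\qquad T_I=\Big(\sum_{I'}a_{I'}\rho_{I'}^r\Big)^{1/r}.$$
On $G$, each cell contains $n^{o(1)}$ points. Since $r\le q$, Lemma 3.4(b) gives $\Lambda_q\le n^{o(1)}T_I$ on $I$.

We first remove the collisions. Since $\lambda\ge r$, Jensen's inequality gives
$$T_I^\lambda\le\sum_{I'}A^{\lambda/r-1}a_{I'}\,\rho_{I'}^\lambda.$$
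Every $X_B$ has partial derivatives $O(1/\eta_1)=o(n)$, and $\lambda<\beta+1$. So Lemma 3.3(b) applies to each weight $W=A^{\lambda/r-1}a_{I'}$, and
$$\mathbb E[T_I^\lambda;G]\le L^C\,\mathbb EA^{\lambda/r}.$$

Partition $[0,\pi]$ into the maximal dyadic intervals $B$ such that $\#B\le d(I,I')$ for all cells $I'\subset B$. There are $O(L)$ of them, and $d(I,I')\asymp\#B$ on each. Thus
$$A^{\lambda/r}\le L^C\sum_B(\#B)^{-\lambda}(e^{X_I}Z_B)^\lambda.$$

Fix $\delta>0$. By Lemma 4.1, the probability that $Z_B>n^\delta M_B$ decays faster than any power of $n$. By Lemma 3.2, each fixed moment of $e^{X_I}Z_B$ grows at most polynomially. Cauchy–Schwarz therefore gives
$$\mathbb E(e^{X_I}Z_B)^\lambda\le1+n^{\delta\lambda}\sum_{B'\subset B}(\#B')^{\lambda g(r)}\,\mathbb Ee^{\lambda(X_I-X_{B'})}.$$
Write $k=\#B$. There are $k/k'$ intervals $B'$ with $\#B'=k'$. For each, $X_I-X_{B'}$ has variance at most $\beta^{-1}\log(k^2/k')+O(1)$. The last sum is therefore at most
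$$Ck^{\lambda g(r)+\lambda^2/(2\beta)}\sum_{\text{dyadic }k'\le k}(k/k')^{\lambda(g(\lambda)-g(r))}\le CL\,k^{\lambda g(r)+\lambda^2/(2\beta)},$$
where we used (1). Since $g(r)-1=-\kappa/(2\beta)$, $1\le k\le n$ and $\delta$ is arbitrary,
$$\mathbb E[T_I^\lambda;G]\le n^{\lambda(\lambda-\kappa)_+/(2\beta)+o(1)}.$$

Finally, $\lambda\le p$ implies that on $G$,
$$\|\Lambda_q\|_p\le n^{-1/p+o(1)}\Big(\sum_IT_I^\lambda\Big)^{1/\lambda}.$$
There are at most $n$ cells. Markov's inequality gives $\mathbb P(\|\Lambda_q\|_p>n^{\Gamma+\delta})\to0$ for every $\delta>0$. □

## 5 The lower bound

We look for angles where the field is high and which have many low values nearby. Write $X_\eta(\theta)=X(e^{-\eta+i\theta})$. For angles in $[\frac12,\frac52]$ and $\eta,\eta'\le1$,
$$\mathcal C\big(X_\eta(\theta),X_{\eta'}(\phi)\big)=\frac1\beta\log\frac1{\eta+\eta'+|\theta-\phi|}+O(1).\tag{8}$$
The next lemma is the truncated second moment method, as in [Ber17]. We allow a tilt and an extra event so that the lemma can be applied inside itself.

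**Lemma 5.1.** *Fix $0\le u<v<1$ and a real $a$ with $(1-v)a^2<2\beta(1-u)$. Let $J\subset[\frac12,\frac52]$ be an interval of length $n^{-u}$. Put $Y_\eta=X_\eta-X_{n^{-v}}$ for $\eta_1\le\eta\le n^{-v}$, and $Y=Y_{\eta_1}$. Assume that:*

- *$\mathbb Q$ is $\mathbb P$ tilted by $e^U$, where $U$ is a combination as in Lemma 3.2 whose covariance with every $Y_\eta(\theta)$, $\theta\in J$, is $O(1)$;*
- *$\mathbb Q_\theta$ is $\mathbb Q$ tilted by $e^{aY(\theta)}$, and the events $E_\theta$ satisfy $\inf_{\theta\in J}\mathbb Q_\theta(E_\theta)\to1$.*

*Then for each $\delta>0$, with $\mathbb Q$-probability tending to one,*
$$\Big|\Big\{\theta\in J:\ E_\theta\text{ holds and }\Big|Y(\theta)-\frac{a(1-v)}\beta L\Big|\le\delta L\Big\}\Big|\ge n^{-u-(1-v)a^2/(2\beta)-\delta}.$$
*The convergence is uniform whenever the hypotheses are.*

*Proof.* Fix a small $\delta'>0$. Let $A_\theta$ be the event that $E_\theta$ holds and
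$$\Big|Y_\eta(\theta)-\frac a\beta\log\frac{n^{-v}}\eta\Big|\le\delta'L\quad\text{at every scale }\eta=2^k\eta_1\le n^{-v},\ k\ge0.$$
By (4) and (8), $\mathbb Q_\theta(A_\theta)\to1$ uniformly. Hence
$$\mathcal M=\frac1{|J|}\int_J\frac{d\mathbb Q_\theta}{d\mathbb Q}\,1_{A_\theta}\,d\theta$$
has mean $1-o(1)$ under $\mathbb Q$. Its second moment is an average over pairs $(\theta,\phi)$, which we estimate by Lemma 3.2 in three ranges.

If $|\theta-\phi|\ge n^{-(u+v)/2}$, the formula for $\mathcal C$ gives $\mathcal C(Y(\theta),Y(\phi))=o(1)$. Dropping the indicators bounds the integrand by $1+o(1)$.

If $n^{-v}\le|\theta-\phi|<n^{-(u+v)/2}$, the integrand is $O(1)$ by (8). These pairs form a fraction $o(1)$ of all pairs.

Otherwise, let $\eta$ be the largest of our scales not exceeding $\max(\eta_1,|\theta-\phi|)$. Use $A_\phi$ to bound $e^{aY_\eta(\phi)}$, and then drop the indicators. The remaining increment $Y(\phi)-Y_\eta(\phi)$ has variance $\beta^{-1}\log(\eta/\eta_1)+O(1)$, and its covariance with $Y(\theta)$ is $O(1)$. The pairs at this scale form a fraction $O(\eta n^u)$, so they contribute at most
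$$Cn^{|a|\delta'}\,\eta n^u\,(n^{-v}/\eta)^{a^2/(2\beta)}.$$
This is monotone in $\eta$. For small $\delta'$, the hypotheses make it at most a negative power of $n$ at both $\eta=n^{-v}$ and $\eta=\eta_1$. The $O(L)$ scales thus contribute $o(1)$.

Consequently $\mathcal M\to1$ in probability. On $A_\theta$,
$$d\mathbb Q_\theta/d\mathbb Q\le n^{(1-v)a^2/(2\beta)+|a|\delta'+o(1)}.$$
Taking $\delta'$ small in terms of $\delta$ gives the claim. □

*Proof (of the lower bound in Theorem 2.1).* Lemma 3.4(c) with $I'=I$ gives $\|\Lambda_q\|_p\ge n^{-o(1)}$ on $G$. This settles the case $\lambda<\kappa$, where $\lambda=p$ and $\Gamma=0$. Assume now that $\lambda\ge\kappa$.

Fix $0<\delta<t<\min(1,2\beta/\lambda^2)$ and put $v=1-t$. For $\theta\in[1,2]$, let $\mathbb P_\theta$ be the law tilted by $\exp\big(\lambda(X_{\eta_1}-X_{n^{-v}})(\theta)\big)$.

We first find low values near $\theta$. Apply Lemma 5.1 under $\mathbb P_\theta$ on the interval $J_\theta=[\theta+n^{-v},\theta+2n^{-v}]$, with $(u,v,a)$ replaced by $(v,v+\delta,-r)$. This is allowed by (8) and because $r^2\le2\beta$. As the extra event at $\phi$, take
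$$|X_{n^{-v-\delta}}(\phi)-X_{n^{-v}}(\theta)|\le\delta L.$$
This difference has covariance $O(1)$ with both tilts, so (4) verifies the hypothesis. We conclude that $\mathbb P_\theta(E_\theta)\to1$ uniformly, where $E_\theta$ is the event
$$\Big|\Big\{\phi\in J_\theta:\ X_{\eta_1}(\phi)-X_{n^{-v}}(\theta)\le\Big(-\frac{tr}\beta+C\delta\Big)L\Big\}\Big|\ge n^{-v-tr^2/(2\beta)-\delta}.$$

Next apply Lemma 5.1 under $\mathbb P$ on $[1,2]$, with parameters $(0,v,\lambda)$ and these events $E_\theta$. With probability tending to one, there is a set $\Theta$ of measure at least $n^{-t\lambda^2/(2\beta)-\delta}$ on which $E_\theta$ holds and
$$X_{\eta_1}(\theta)-X_{n^{-v}}(\theta)\ge(t\lambda/\beta-\delta)L.$$

Suppose $G$ also holds, and let $I$ be a cell meeting $\Theta$. By Lemma 3.4(a), at least $n^{t(1-r^2/(2\beta))-C\delta}$ cells $I'$ satisfy
$$d(I,I')\le n^t,\qquad X_I-X_{I'}\ge\big(t(\lambda+r)/\beta-C\delta\big)L.$$
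Each of them contains a point. Whether $r=q$ or $r=b$, we have
$$\frac r\beta+\frac1q\Big(1-\frac{r^2}{2\beta}\Big)=g(r).$$
Lemma 3.4(c) therefore gives $\Lambda_q\ge n^{t(\lambda/\beta+g(r)-1)-C\delta}$ on half of $I$. Since $dx\asymp d\theta$ on these cells,
$$\frac{\log\|\Lambda_q\|_p}{L}\ge t\Big(\frac\lambda\beta-\frac\kappa{2\beta}-\frac{\lambda^2}{2\beta p}\Big)-C\delta.$$

Let $\delta\downarrow0$ and $t\uparrow\min(1,2\beta/\lambda^2)$. There are three cases:

- If $\lambda=p\le b$, the limit is $(p-\kappa)/(2\beta)$.
- If $\lambda=b$, it is $1/b-1/p+(b-\kappa)/(2\beta)$.
- If $\lambda=\kappa>b$, it is $1/\kappa-1/p$.

In each case the limit equals $\Gamma$. □

## 6 Other distributions

For independent points, a smooth perturbation of the arcsine distribution already makes the variance exponentially large [Seg24]. With any fixed amount of repulsion, such a perturbation does not even change the exponent.

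**Theorem 6.1.** *Let $\mu$ have a strictly positive $C^3$ density on $[0,1]$ with respect to the arcsine distribution. Then Theorem 2.1 holds for $\beta$-repelling samples from $\mu$, with the same $\Gamma$.*

*Proof.* Let $h(\theta)$ be the logarithm of this density, minus its average over $[0,\pi]$, and put $U=\sum_jh(\theta_j)$. The new law is $\mathbb P$ tilted by $e^U$.

The cosine coefficients of $h$ are $O(k^{-3})$, so truncating at $K$ changes $U$ by $O(nK^{-2})=o(1)$. Equation (2) applies to the truncations of $h$ and $2h$. It shows that $\mathbb Ee^U$ and $\mathbb Ee^{2U}$ have finite positive limits. By Cauchy–Schwarz, any event $E$ has probability at most $C\,\mathbb P(E)^{1/2}$ under the new law. Convergence in probability is therefore preserved. □

These theorems concern typical samples at fixed $\beta$, and they do not identify the $n^{o(1)}$ factors. Theorem 6.1 does not cover the uniform distribution, whose density relative to the arcsine vanishes at the endpoints.

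The proof also explains where the overfitting comes from:

- Near-collisions never affect these exponents. They are harmless for moments of order below $\beta+1$, and the relevant order $\lambda$ is always in that range.
- The threshold $3+\sqrt5$ solves $\beta-2=\sqrt{2\beta}$. Above it, the exponent of the largest variance is already attained by the noise at a vanishing fraction of the points: the $n^{2\beta/(\beta-2)^2+o(1)}$ nearest neighbors of a single location.

## References

[ABB17] L.-P. Arguin, D. Belius and P. Bourgade. *Maximum of the characteristic polynomial of random unitary matrices.* Comm. Math. Phys., 2017.

[AMR22] Y. Ameur, F. Marceca and J. L. Romero. *Gaussian beta ensembles: the perfect freezing transition and its characterization in terms of Beurling–Landau densities.* arXiv:2205.15054.

[Ber17] N. Berestycki. *An elementary approach to Gaussian multiplicative chaos.* Electron. Commun. Probab., 2017.

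[BSZ26] P. Bourgade, M. Sodin and O. Zeitouni. *The Paley–Wiener excess and a local law for the Sine$_\beta$ process.* arXiv:2611.12602.

[Buf19] A. I. Bufetov. *The sine-process has excess one.* arXiv:1912.13454.

[CMMO15] T. Carroll, J. Marzo, X. Massaneda and J. Ortega-Cerdà. *Equidistribution and $\beta$ ensembles.* arXiv:1509.06725.

[CMN18] R. Chhaibi, T. Madaule and J. Najnudel. *On the maximum of the C$\beta$E field.* Duke Math. J., 2018.

[DW17] M. Dereziński and M. K. Warmuth. *Unbiased estimates for linear regression via volume sampling.* arXiv:1705.06908.

[FK14] Y. V. Fyodorov and J. P. Keating. *Freezing transitions and extreme values: random matrix theory, $\zeta(1/2+it)$, and disordered landscapes.* arXiv:1211.6063.

[Joh98] K. Johansson. *On fluctuations of eigenvalues of random Hermitian matrices.* Duke Math. J., 1998.

[Kil08] R. Killip. *Gaussian fluctuations for $\beta$ ensembles.* Int. Math. Res. Not., 2008.

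[KN04] R. Killip and I. Nenciu. *Matrix models for circular ensembles.* Int. Math. Res. Not., 2004. Numbering follows arXiv:math/0410034.

[Lam21] G. Lambert. *Mesoscopic central limit theorem for the circular $\beta$-ensembles and applications.* Electron. J. Probab., 2021.

[Seg24] S. Segert. *How badly do Interpolating Polynomials overfit?* 2024.
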